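# On the Parameter of a Hybrid Secant Equation: Curvature Bounds and Conjugate Gradient Rates for Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Babaie-Kafaki and Mahdavi-Amiri combined the Hestenes–Stiefel and Dai–Yuan methods by means of a hybrid secant equation with a parameter $\lambda$, confined to $[0,1]$ by convention. We ask what this parameter controls. First, we show that $[0,1]$ is exactly the range in which the equation can always be satisfied by a symmetric matrix obeying the global curvature bounds of a smooth convex objective function. Next, for convex functions with Lipschitz gradients and bounded level sets, we prove that both hybrid methods have error $O(N^{-1/2})$ after $N$ iterations, under exact line searches or under the strong Wolfe and sufficient descent conditions. For the first method with exact line searches, this is the true worst-case order for every constant $\lambda\in(0,1]$, already in the plane, whereas $\lambda=0$ gives $O(N^{-1})$. Truncating the function value term at zero restores the $O(N^{-1})$ bound for every $\lambda\in[0,1]$.

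**Keywords:** unconstrained optimization, conjugate gradient method, secant equation, convex interpolation, worst-case complexity.

**AMS Subject Classification:** 65K05; 90C25; 90C53.

## 1 Introduction

Conjugate gradient (CG) methods store only a few vectors, which makes them standard tools for minimizing a smooth function $f:\mathbb R^n\to\mathbb R$ when $n$ is large. With $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$, their iterations are

$$x_{k+1}=x_k+s_k,\quad s_k=\alpha_kd_k,\qquad d_0=-g_0,\quad d_{k+1}=-g_{k+1}+\beta_kd_k. \tag{1.1}$$

The line search is called exact if $\alpha_k$ minimizes $f$ along $d_k$. A common alternative is to impose the strong Wolfe conditions

$$f_{k+1}-f_k\le\delta g_k^Ts_k,\qquad |g_{k+1}^Td_k|\le-\sigma g_k^Td_k,\qquad 0<\delta<\sigma<1. \tag{1.2}$$

Let $y_k=g_{k+1}-g_k$, and let $\|\cdot\|$ be the Euclidean norm. The parameters of Hestenes and Stiefel (HS) [11] and of Dai and Yuan (DY) [6] are

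$$\beta_k^{HS}=\frac{g_{k+1}^Ty_k}{d_k^Ty_k},\qquad \beta_k^{DY}=\frac{\|g_{k+1}\|^2}{d_k^Ty_k}.$$

Andrei [1, 2] took convex combinations of these parameters, with weights chosen so that $d_{k+1}$ imitates a quasi-Newton direction. For this purpose, the standard secant equation $B_{k+1}s_k=y_k$ may be replaced by one that also uses function values,

$$B_{k+1}s_k=z_k,\qquad z_k=y_k+\frac{\eta_k}{s_k^Tu_k}u_k,\qquad \eta_k=2(f_k-f_{k+1})+s_k^T(g_k+g_{k+1}). \tag{1.3}$$

The choices $u_k=y_k$ and $u_k=s_k$ are due to Yuan [17] and Wei et al. [16], and related CG methods are studied in [2, 4, 13]. Babaie-Kafaki [3] joined the two choices by setting

$$u_k=(1-\lambda_k)y_k+\lambda_ks_k,\qquad \lambda_k\in[0,1]. \tag{1.4}$$

On this hybrid secant equation, Babaie-Kafaki and Mahdavi-Amiri [5] built two CG methods. They proved that the first converges for uniformly convex functions and the second for general functions, in each case under additional hypotheses on the iteration and without a rate. In [5], a computed value of $\lambda_k$ is cut back to $[0,1]$ only to keep (1.4) a convex combination. Constant values are compared by experiment, and $0.96$ is the best of those tested. This leaves a natural question. Does the interval $[0,1]$ have a mathematical meaning, and does the position of $\lambda_k$ in it affect the order of convergence?

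Few worst-case rates are known for CG methods without safeguards. The closest work is that of Das Gupta et al. [7], who treated the Polak–Ribière–Polyak (PRP) and Fletcher–Reeves methods with exact line searches on uniformly convex functions. For convex functions, Karimi and Vavasis [12] obtained a guarantee by interleaving CG steps with accelerated gradient steps. We know of no rate for the methods of [2, 4, 5] on functions that are not uniformly convex.

Here, we answer both parts of the question for convex functions with Lipschitz gradients. Among the equations (1.3) with $u_k$ in the plane of $s_k$ and $y_k$, the hybrid ones turn out to be exactly those that preserve the curvature bounds of $f$. In this respect, all values in $[0,1]$ are equally good. They are not equally good inside the CG iteration. For the first method of [5] with exact line searches, on problems with bounded level sets, $\lambda_k\equiv0$ gives an $O(N^{-1})$ error bound, and every other constant value gives the worst-case order $N^{-1/2}$. The latter is worse than the guarantee for steepest descent.

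The paper has four further sections. Section 2 recalls the methods and characterizes the hybrid equations. Section 3 gives the upper bounds, which also cover variable $\lambda_k$, the second method, and strong Wolfe line searches with sufficient descent. Section 4 constructs the worst-case example, and Section 5 concludes.

## 2 The Hybrid Secant Equation

We begin by putting the methods of [5] in a convenient form, and then determine which modified secant equations respect curvature bounds.

A quasi-Newton direction based on (1.3) satisfies $z_k^Td_{k+1}=-s_k^Tg_{k+1}$. The direction (1.1) has this property when $\beta_k$ equals

$$\beta_k^S=\frac{g_{k+1}^T(z_k-s_k)}{d_k^Tz_k}.$$

Let $\theta_k$ be the projection onto $[0,1]$ of the solution of $(1-\theta)\beta_k^{HS}+\theta\beta_k^{DY}=\beta_k^S$. This solution is formula (2.13) of [5], and $\theta_k$ is immaterial if $\beta_k^{HS}=\beta_k^{DY}$. The two methods use, respectively,

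$$\beta_k^C=(1-\theta_k)\beta_k^{HS}+\theta_k\beta_k^{DY},\qquad \beta_k^{C+}=(1-\theta_k)\max\{\beta_k^{HS},0\}+\theta_k\beta_k^{DY}. \tag{2.1}$$

Thus, $\beta_k^C$ is the point nearest to $\beta_k^S$ on the segment joining $\beta_k^{HS}$ and $\beta_k^{DY}$. When $s_k^Ty_k>0$, we put

$$r_k=\frac{s_k^Tz_k}{s_k^Ty_k}=1+\frac{\eta_k}{s_k^Ty_k},\qquad \omega_k=\frac{(1-\lambda_k)s_k^Ty_k}{s_k^Tu_k}\in[0,1].$$

Then (1.3) and (1.4) give

$$z_k=\omega_kr_ky_k+(1-\omega_k)\hat z_k,\qquad \hat z_k=y_k+\frac{\eta_k}{\|s_k\|^2}s_k. \tag{2.2}$$

**Definition 1.** For $0\le\mu<L$, the class $\mathcal F_{\mu,L}$ consists of the differentiable functions $f$ on $\mathbb R^n$ such that $\nabla f$ is $L$-Lipschitz and $f-\frac\mu2\|\cdot\|^2$ is convex.

**Theorem 1.** [15, Corollary 1 and Lemma 1] *Finitely many triples $(x_j,g_j,f_j)$ are the points, gradients and values of a function in $\mathcal F_{0,L}$ if and only if, for all $j$ and $l$,*

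$$E_{jl}:=f_j-f_l-g_l^T(x_j-x_l)\ge\frac{1}{2L}\|g_j-g_l\|^2. \tag{2.3}$$

*They come from a function in $\mathcal F_{\mu,L}$ if and only if the triples $(x_j,\,g_j-\mu x_j,\,f_j-\frac\mu2\|x_j\|^2)$ come from a function in $\mathcal F_{0,L-\mu}$.*

For $s\neq0$, consider the concave quadratic

$$Q(w)=(w-\mu s)^T(Ls-w)=\frac{(L-\mu)^2}{4}\|s\|^2-\Big\|w-\frac{L+\mu}{2}s\Big\|^2.$$

The first part of the next lemma is standard, and the second is the two-point case of Theorem 1.

**Lemma 1.** (i) *A symmetric matrix $B$ with eigenvalues in $[\mu,L]$ and $Bs=w$ exists if and only if $Q(w)\ge0$.*

(ii) *There exist $f\in\mathcal F_{\mu,L}$ and points $x_k,x_{k+1}$ with $(s_k,y_k,\eta_k)=(s,y,\eta)$ if and only if*

$$(L-\mu)|\eta|\le Q(y). \tag{2.4}$$

*Proof.* (i) The eigenvalue condition means that $\|B-\frac{L+\mu}2I\|\le\frac{L-\mu}2$, which proves necessity. For sufficiency, let $B-\frac{L+\mu}2I$ be a multiple of a reflection, chosen to map $s$ to $w-\frac{L+\mu}2s$.

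(ii) We have $2E_{k,k+1}=s^Ty+\eta$ and $2E_{k+1,k}=s^Ty-\eta$. Subtracting $\frac\mu2\|\cdot\|^2$ replaces $y$ by $y-\mu s$ and leaves $\eta$ unchanged. Hence, the conditions of Theorem 1 read

$$\|y-\mu s\|^2\le(L-\mu)\big(s^T(y-\mu s)-|\eta|\big),$$

which is (2.4). $\square$

In particular, every $f\in\mathcal F_{0,L}$ satisfies

$$\|y_k\|^2\le L\,(s_k^Ty_k-|\eta_k|). \tag{2.5}$$

The standard secant equation always has a symmetric solution with eigenvalues in $[\mu,L]$, because $Q(y_k)\ge0$. We ask when a modified equation has the same property. Since a method does not know $\mu$ and $L$, the property should hold for all their values at once.

**Definition 2.** Let $s^Ty>0$. A vector $v$ is *admissible* for $(s,y)$ if the following holds for all $0\le\mu<L$, all $f\in\mathcal F_{\mu,L}$, and all points $x_k,x_{k+1}$ with $s_k=s$ and $y_k=y$: the equation $Bs=y+\eta_kv$ has a symmetric solution $B$ with eigenvalues in $[\mu,L]$.

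**Theorem 2.** *Let $s^Ty>0$, and for real $\lambda$ let $u(\lambda)=(1-\lambda)y+\lambda s$.*

(i) *If $\lambda\in[0,1]$, then $u(\lambda)/s^Tu(\lambda)$ is admissible.*

(ii) *Every admissible vector $v$ satisfies $|s^Tv|\le1$.*

(iii) *If $s$ and $y$ are linearly independent, then the vectors in* (i) *are the only admissible vectors in $\operatorname{span}\{s,y\}$ with $s^Tv=1$. In particular, no $\lambda\notin[0,1]$ gives an admissible vector.*

*Proof.* By homogeneity, we may assume that $\|s\|=1$. Write $y=as+y_\perp$ with $a>0$ and $s^Ty_\perp=0$, and put $b=\|y_\perp\|$. The vectors in (i) are

$$v=s+\frac{\omega}{a}y_\perp,\qquad \omega\in[0,1]. \tag{2.6}$$

With $p=a-\mu$ and $q=L-a$, we have $Q(y)=pq-b^2$ and $L-\mu=p+q$. By Lemma 1, $v$ is admissible if and only if (2.4) always implies $Q(y+\eta v)\ge0$. Expanding, we get

$$Q(y+\eta v)=Q(y)+\eta\big((q-p)s^Tv-2v^Ty_\perp\big)-\eta^2\|v\|^2. \tag{2.7}$$

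(i) If $\eta=0$, there is nothing to prove. Otherwise, (2.4) gives $p,q>0$ and $|\eta|\le pq/(p+q)\le\min\{p,q\}$. From (2.4) and (2.7),

$$Q(y+\eta s)\ge|\eta|\big(p+q-|q-p|-|\eta|\big)=|\eta|\big(2\min\{p,q\}-|\eta|\big)\ge0.$$

Next, let $\tilde y=y-\mu s$. Since $Q(y)=(L-\mu)p-\|\tilde y\|^2\ge0$, we have $\|\tilde y\|^2/p\le L-\mu$. Therefore,

$$Q\Big(y+\frac{\eta}{p}\tilde y\Big)=\Big(1+\frac\eta p\Big)\Big(Q(y)-\eta\frac{\|\tilde y\|^2}{p}\Big)\ge0.$$

Because $0<p\le a$, each vector (2.6) is a convex combination of $s$ and $\tilde y/p=s+y_\perp/p$. The concavity of $Q$ now proves (i).

(ii) Choose any $p\in(0,a]$ and $q>b^2/p$, and set $\mu=a-p$ and $L=a+q$. Both values $\eta=\pm Q(y)/(p+q)$ are nonzero and satisfy (2.4). So, for an admissible $v$, (2.7) yields

$$\big|(q-p)s^Tv-2v^Ty_\perp\big|\le p+q. \tag{2.8}$$

Letting $q\to\infty$ proves (ii).

(iii) Here $b>0$ and $v=s+\omega y_\perp/a$ for some real $\omega$. Inequality (2.8) becomes $-p\le\omega b^2/a\le q$. Letting $p\to0$ gives $\omega\ge0$. Taking $p=a$ and letting $q\downarrow b^2/a$ gives $\omega\le1$. Finally, the vector $u(\lambda)/s^Tu(\lambda)$ has

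$$\omega(1-\omega)=\frac{a\lambda(1-\lambda)}{(s^Tu(\lambda))^2},$$

which is negative for $\lambda\notin[0,1]$. $\square$

Note that for a sufficiently smooth $f$, the expansions in [5, Theorem 1] give

$$s_k^T\big(\nabla^2f(x_{k+1})s_k-y_k-\eta_kv\big)=\tfrac16\,(3-s_k^Tv)\,\nabla^3f(x_{k+1})[s_k,s_k,s_k]+O(\|s_k\|^4)$$

when $s_k^Tv$ is bounded. Hence, the hybrid equations have the smallest leading error coefficient among the admissible ones. The more accurate equations of Zhang and Xu [18], for which $s_k^Tv=3$, are never admissible.

As a first application, the bound proved in [7] for the PRP method extends to the whole hybrid family.

**Corollary 1.** *Let $f\in\mathcal F_{\mu,L}$ with $\mu>0$, and let $f^*=\min f$. With exact line searches, $\beta_k=\beta_k^C$ and any $\lambda_k\in[0,1]$,*

$$f_{k+1}-f^*\le\Big(\frac{L^2-\mu^2}{L^2+\mu^2}\Big)^2(f_k-f^*).$$

*Proof.* Let $\epsilon=(L-\mu)/(L+\mu)$. By Theorem 2, $Q(w)\ge0$ for both $w=y_k$ and $w=z_k$. So, each makes an angle of at most $\arcsin\epsilon$ with $s_k$. Since $g_{k+1}^Ts_k=0$, the number $\beta_k^C$ lies between the two values $g_{k+1}^Tw/d_k^Tw$. It follows that $|\beta_k^C|\,\|d_k\|\le\|g_{k+1}\|\tan(\arcsin\epsilon)$. Thus, the angle between $d_{k+1}$ and $-g_{k+1}$ is at most $\arcsin\epsilon$.

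By [7, Corollary 1.1], which rests on [8], an exact line search along such a direction multiplies $f-f^*$ by at most $\big(\frac{1-\rho}{1+\rho}\big)^2$, where $\rho=\frac{\mu(1-\epsilon)}{L(1+\epsilon)}$. Here, $\rho=\mu^2/L^2$. $\square$

## 3 Convergence Analysis

We now drop uniform convexity. After separating the iterations that resemble DY iterations from the others, we bound the number of each kind.

**Assumptions 1.** The function $f$ belongs to $\mathcal F_{0,L}$, and the level set $\{x: f(x)\le f_0\}$ has diameter at most $D<\infty$.

**Assumptions 2.** The method is (1.1) with $\beta_k=\beta_k^C$ or $\beta_k=\beta_k^{C+}$ and with arbitrary $\lambda_k\in[0,1]$. It may be restarted, by setting $\beta_k=0$, at any iteration. One of the following holds.

- **(E)** All line searches are exact.
- **(W)** $L\ge1$, the steps satisfy (1.2), and $g_k^Td_k\le-c\|g_k\|^2$ for all $k$, with a constant $c\in(0,1]$.

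The sufficient descent condition in (W) can be enforced by restarts, and $L\ge1$ can be arranged by increasing $L$. Under (E), we set $\sigma=0$ and $c=1$. Throughout this section, Assumptions 1 and 2 hold, and $C\ge1$ denotes a constant that may change from line to line. It is absolute under (E), and depends only on $\delta$, $\sigma$ and $c$ under (W).

Let $h_k=f_k-\min f$ and $\Delta_k=f_k-f_{k+1}$. Fix $N\ge1$ with $h_N>0$, and put

$$K=\frac{LD^2}{h_N},\qquad \gamma=\frac{h_N}{D}.$$

Convexity and smoothness give $h_k/D\le\|g_k\|\le\sqrt{2Lh_k}$ and $h_0\le LD^2/2$. Therefore,

$$K\ge2,\qquad \|g_k\|\ge\gamma\quad(k\le N),\qquad \|g_N\|^2\le2K\|g_0\|^2. \tag{3.1}$$

Both line searches give $s_k^Ty_k>0$. So, by (2.5),

$$|\eta_k|\le s_k^Ty_k,\qquad r_k\ge\frac{\|y_k\|^2}{Ls_k^Ty_k}\ge\frac{\|y_k\|}{L\|s_k\|}>0. \tag{3.2}$$

In particular, $\beta_k^S$ is well defined. Under (E), we have $s_k^Ty_k+\eta_k=2\Delta_k$, and under (W) we have $s_k^Ty_k\le C\Delta_k$. Hence, in both cases,

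$$\|y_k\|^2\le CL\Delta_k,\qquad |g_{k+1}^Ts_k|\le Cs_k^Ty_k. \tag{3.3}$$

For $0\le k<N$, define

$$\nu_k=\frac{\beta_k}{\beta_k^{DY}},\qquad p_k=\frac{\beta_k^{HS}}{\beta_k^{DY}}=\frac{g_{k+1}^Ty_k}{\|g_{k+1}\|^2},\qquad e_k=\frac{\|y_k\|}{\|g_{k+1}\|},\qquad b_k=\frac{L\Delta_k}{\|g_{k+1}\|^2}.$$

Then $|p_k|\le e_k$ and $e_k^2\le Cb_k$. By (2.1), either $\nu_k\in[0,1]$ or $|\nu_k|\le e_k$. We also write $\ell_k=\log(1+e_k^2)$.

**Definition 3.** An index $k<N$ is *regular* if $e_k\le1/4$ and $\nu_k\ge3/4$. The set of regular indices is denoted by $\mathcal R$, and the number of the other indices by $J$.

**Lemma 2.** *We have $\sum_{k<N}\ell_k\le CK$ and $\sum_{k\in\mathcal R}b_k\le CK$.*

*Proof.* Let $t_k=LD^2(1/h_{k+1}-1/h_k)$, so that $\sum_{k<N}t_k\le K$. From (3.3) and $\|g_{k+1}\|\ge h_{k+1}/D$,

$$1+e_k^2\le1+C\frac{h_k}{h_{k+1}}t_k\le\frac{h_k}{h_{k+1}}(1+Ct_k).$$

Taking logarithms and summing gives $\sum\ell_k\le\log(h_0/h_N)+CK\le CK$.

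If $k\in\mathcal R$, then $\|g_k\|\le\frac54\|g_{k+1}\|$. So, $\|g_{k+1}\|^2\ge\frac45h_kh_{k+1}/D^2$, and $b_k\le\frac54t_k$. $\square$

Let $a_k=-g_k^Td_k$ and $T_k=\|d_k\|^2/a_k^2$. The recursion for $T_k$ used below goes back to Dai and Yuan [6].

**Lemma 3.** *We have $J\le CK$ and $\sum_{k<N}|\log(T_{k+1}/T_k)|\le CK$.*

*Proof.* Write $g_{k+1}^Td_k=-\sigma_ka_k$, where $|\sigma_k|\le\sigma$. Then $d_k^Ty_k=(1-\sigma_k)a_k$, and consequently

$$\|y_k\|\sqrt{T_k}\ge1-\sigma. \tag{3.4}$$

From (1.1), $a_{k+1}=\|g_{k+1}\|^2\big(1+\nu_k\sigma_k/(1-\sigma_k)\big)$. Thus,

$$\xi_k:=\frac{\beta_ka_k}{a_{k+1}}=\frac{\nu_k\|g_{k+1}\|^2}{(1-\sigma_k)a_{k+1}}=\frac{\nu_k}{\nu_k+(1-\nu_k)(1-\sigma_k)}.$$

Squaring the identity $(d_{k+1}+g_{k+1})/a_{k+1}=\xi_kd_k/a_k$ and using (3.4), we obtain

$$T_{k+1}=\xi_k^2T_k+\frac2{a_{k+1}}-\frac{\|g_{k+1}\|^2}{a_{k+1}^2}\le\xi_k^2T_k+\frac1{\|g_{k+1}\|^2}\le(\xi_k^2+Ce_k^2)\,T_k.$$

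If $\nu_k\in[0,1]$, then $0\le\xi_k\le1$. If $\nu_k\in[0,3/4]$, then even $\xi_k\le3/(4-\sigma)<1$. If $\nu_k\notin[0,1]$, then $|\nu_k|\le e_k$, and sufficient descent gives $|\xi_k|\le Ce_k$. Moreover, $e_k>1/4$ implies $\ell_k\ge\log(17/16)$. Combining these facts with $\log(1+Ce_k^2)\le C\ell_k$, we get

$$\log\frac{T_{k+1}}{T_k}\le\begin{cases}C\ell_k, & k\in\mathcal R,\\ C\ell_k-1/C, & k\notin\mathcal R.\end{cases} \tag{3.5}$$

On the other hand, $T_0=\|g_0\|^{-2}$ and $T_N\ge\|g_N\|^{-2}$. By (3.1), the left sides of (3.5) add up to at least $-\log(2K)$. Lemma 2 now gives $J\le CK$. It also shows that the positive parts of these terms add up to at most $CK$, and hence so do the negative parts. $\square$

The next lemma is where the secant equation enters. It shows that regular iterations have steps bounded away from zero, and that the sum of their ratios $r_k$ is controlled.

**Lemma 4.** *We have $\|s_k\|\ge\gamma/(CL)$ for all $k\in\mathcal R$, and $\sum_{k\in\mathcal R}r_k\le CK$.*

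*Proof.* Let $k\in\mathcal R$. For either parameter in (2.1),

$$\beta_k^C/\beta_k^{DY}\ge\nu_k-e_k\ge\tfrac12>p_k.$$

Since $\beta_k^C$ is the projection of $\beta_k^S$ onto $[\beta_k^{HS},\beta_k^{DY}]$, it follows that

$$\beta_k^S\ge\tfrac12\beta_k^{DY}. \tag{3.6}$$

Omit the index $k$ and write $g=g_{k+1}$. Then (3.6) reads $g^Tz-g^Ts\ge\frac r2\|g\|^2$. We claim that

$$\|g\|\le CL\|s\|,\qquad \tfrac38r\le p+Cb. \tag{3.7}$$

Suppose first that $-g^Ts\ge\frac r8\|g\|^2$, which is possible only under (W). By (3.3), $r\|g\|^2\le Cs^Ty\le C\Delta$. Since $L\ge1$, this gives $r\le Cb$. Together with (3.2), it also gives

$$\|y\|\,\|g\|\le C\sqrt L\,s^Ty\le CL\,s^Ty.$$

Hence, $\|g\|\le CL\|s\|$ and $|p|\le e\le Cb$, and (3.7) follows.

In the remaining case, $g^Tz>\frac{3r}8\|g\|^2$. Since $g^T(ry)\le\frac r4\|g\|^2$, the convex combination (2.2) forces $g^T\hat z\ge\frac{3r}8\|g\|^2$. By (3.2) and (3.3),

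$$\frac{|\eta|\,|g^Ts|}{\|s\|^2}\le C\frac{(s^Ty)^2}{\|s\|^2}\le C\|y\|^2.$$

Therefore, $\frac38r\le p+Ce^2$, which proves the second inequality in (3.7). It also shows that $r\le Ce$. Comparing this with $r\ge\|y\|/(L\|s\|)$ proves the first.

The bound on $\|s_k\|$ follows from (3.1) and (3.7). To sum the ratios $r_k$, observe that $\|g_k\|^2/\|g_{k+1}\|^2=1-2p_k+e_k^2$. So,

$$\log\frac{\|g_{k+1}\|^2}{\|g_k\|^2}\ge\max\{2p_k-e_k^2,\ -\log2-\ell_k\}.$$

Use the first bound for $k\in\mathcal R$ and the second for $k\notin\mathcal R$. By (3.1) and Lemmas 2 and 3,

$$\sum_{k\in\mathcal R}(2p_k-e_k^2)\le\log(2K)+J\log2+\sum_{k<N}\ell_k\le CK.$$

Since $e_k^2\le Cb_k$, summing the second inequality in (3.7) and applying Lemma 2 completes the proof. $\square$

We are ready to prove the upper bounds. The comparison of path length with the diameter of the level set is a quantitative form of an argument of Gilbert and Nocedal [9].

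**Theorem 3.** *Under Assumptions 1 and 2, for all $N\ge1$,*

$$f(x_N)-\min f\le\frac{CLD^2}{\sqrt N}. \tag{3.8}$$

*The bound improves to $CLD^2/N$ in each of the following cases:*

(a) *$\eta_k$ is replaced by $\max\{\eta_k,0\}$ in the definition of $z_k$;*

(b) (E) *holds, and $\lambda_k=0$ whenever $\eta_k<0$.*

*Proof.* Give each regular index the weight $r_k+|\log(T_{k+1}/T_k)|$, and let $W_k$ be the total weight of the regular indices below $k$. Call $k$ a break if $k\notin\mathcal R$ or $\lfloor W_{k+1}\rfloor>\lfloor W_k\rfloor$. By Lemmas 3 and 4, there are at most $CK$ breaks. The other indices form at most $CK$ runs of consecutive regular indices, each of total weight less than $1$.

Consider one run $j\le k\le l$, of length $m=l-j+1$, and let $\chi=1/(\gamma\sqrt{T_j})$. We have $T_j/3\le T_k\le3T_j$ for $j\le k\le l+1$. From (3.2) and (3.4),

$$\|s_k\|\ge\frac{\|y_k\|}{Lr_k}\ge\frac{\gamma\chi}{CLr_k}.$$

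Since $\sum_{k=j}^lr_k\le1$, we have $\sum_{k=j}^l1/r_k\ge m^2$. Together with the first bound of Lemma 4, this gives

$$\sum_{k=j}^l\|s_k\|\ge\frac{\gamma}{CL}\,m\,(1+\chi m). \tag{3.9}$$

Now let $\hat d_k=d_k/\|d_k\|$. In the run, $\beta_k>0$, and therefore

$$\|\hat d_{k+1}-\hat d_k\|\le\frac{2\|g_{k+1}\|}{\|d_{k+1}\|}\le\frac{2}{c\|g_{k+1}\|\sqrt{T_{k+1}}}\le C\chi.$$

Summation by parts yields

$$\sum_{k=j}^l\|s_k\|=\hat d_l^T(x_{l+1}-x_j)-\sum_{k=j}^{l-1}(\hat d_{k+1}-\hat d_k)^T(x_{k+1}-x_j)\le CD(1+\chi m). \tag{3.10}$$

Comparing (3.9) with (3.10), we find $m\le CLD/\gamma=CK$. Hence, $N\le CK^2$, which is (3.8).

In case (a), redefine $r_k$ and $\hat z_k$ using the truncated value. Both (2.2) and (3.2) remain valid, and so do Lemmas 2–4. Now $r_k\ge1$, so Lemma 4 gives $|\mathcal R|\le CK$. Thus, $N=J+|\mathcal R|\le CK$.

For case (b), note that under (E) formula (2.2) gives

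$$\frac{\beta_k^S}{\beta_k^{DY}}=p_k\Big(\omega_k+\frac{1-\omega_k}{r_k}\Big). \tag{3.11}$$

For every $k$, either $\omega_k=1$ or $r_k\ge1$. So, the right side of (3.11) is at most $e_k$ in absolute value, and (3.6) cannot hold at a regular index. Therefore, $\mathcal R$ is empty and $N=J\le CK$. $\square$

The truncation in (a) is that of Li et al. [13], and its use in the hybrid equation is suggested as future work in [5]. Case (b) includes $\lambda_k\equiv0$, for which $\beta_k^C=\beta_k^{HS}$.

## 4 A Worst-Case Example

In this section, we show that (3.8) is sharp for $\beta_k^C$ under (E), for every constant $\lambda\in(0,1]$. The iterates spiral slowly along a regular polygon. The construction is related to Powell's planar analysis of jamming [14] and to the polygonal cycles found by Goujaud et al. [10] for the heavy-ball method. Here, the function values must also be tuned so that the secant equation itself selects the required parameter, and the spiral must be reached from $d_0=-g_0$.

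Identify $\mathbb R^2$ with $\mathbb C$, so that $u^Tv=\operatorname{Re}(\bar uv)$. For a large integer $m$ and a number $b\in[1/4,1]$, set

$$\psi=\frac{2\pi}m,\qquad \varepsilon=b\psi^2,\qquad t=(1-\varepsilon)\tan\frac\psi2,$$

$$q=\cos\psi+t\sin\psi=1-\varepsilon(1-\cos\psi),\qquad \zeta=qe^{\mathrm i\psi}.$$

All limits below are for $m\to\infty$ and are uniform in $b$. Define

$$g_k=\zeta^{k-2},\qquad x_k=(1+\mathrm it)g_k,\qquad f_k=\tfrac12|g_k|^2,\qquad k\ge2, \tag{4.1}$$

and add the triple $x_*=g_*=0$, $f_*=0$. With $G=1+4\cot\psi$, the two initial triples are

$$\begin{aligned}g_1&=G+4\mathrm i,& x_1&=x_2+\mathrm i,& f_1&=f_2+2,\\ g_0&=4\mathrm ig_1/G,& x_0&=x_1+g_0,& f_0&=f_1+\tfrac12|g_0|^2.\end{aligned} \tag{4.2}$$

These data satisfy

$$g_{k+1}^Ts_k=0,\qquad k\ge0. \tag{4.3}$$

This is immediate for $k=0$ and $k=1$. For $k\ge2$, the left side equals $|g_k|^2\big(q^2-q(\cos\psi+t\sin\psi)\big)=0$.

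**Lemma 5.** *For all large $m$, the data satisfy $E_{jl}\ge\frac{\psi^2}{25}|g_j-g_l|^2$ for all indices $j$ and $l$.*

*Proof.* Let $\mathcal T=\{2,3,\dots\}\cup\{*\}$. For $j,l\in\mathcal T$, direct computation gives

$$E_{jl}=\tfrac12|g_j-g_l|^2+t\operatorname{Im}(\bar g_lg_j).$$

The angle $\phi\in[0,\pi]$ between two nonzero gradients in (4.1) is either $0$ or at least $\psi$. Therefore,

$$\tfrac12|g_j-g_l|^2\ge|g_j||g_l|(1-\cos\phi)\ge\tan\frac\psi2\;|\operatorname{Im}(\bar g_lg_j)|.$$

The inequality between the outer terms is trivial if a gradient vanishes. It follows that $E_{jl}\ge\frac\varepsilon2|g_j-g_l|^2\ge\frac{\psi^2}8|g_j-g_l|^2$.

For large $m$, any two gradients differ by at most $5/\psi$. So, it suffices to show that $E_{jl}\ge1$ for the remaining pairs of distinct indices. We have $f_1=5/2$ and

$$x_1\to1+\mathrm i,\qquad x_0\to1+5\mathrm i,\qquad g_0\to4\mathrm i,\qquad f_0\to21/2.$$

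First, $E_{01}=E_{10}=\frac12|g_0|^2\ge8$. Next, let $j\in\mathcal T$. Since $g_j^Tx_j=|g_j|^2\le1$ and $|x_j|\le\sqrt{1+t^2}$,

$$\begin{aligned}E_{1j}&\ge f_1-|x_1|\to\tfrac52-\sqrt2>1,\\ E_{0j}&\ge f_0-|x_0|\to\tfrac{21}2-\sqrt{26}>1,\\ E_{j0}&\ge g_0^Tx_0-f_0-|g_0|\sqrt{1+t^2}\to\tfrac{11}2.\end{aligned}$$

Finally, $g_1=g_2+4g_3/(q\sin\psi)$, and hence

$$E_{j1}=2+E_{j2}+\frac4{q\sin\psi}\,g_3^T(x_2-x_j).$$

The last term vanishes for $j=2$. For any other $j\in\mathcal T$, (4.3) gives $g_3^T(x_2-x_j)=E_{j3}+f_3-f_j\ge0$. Thus, $E_{j1}\ge2$. $\square$

**Lemma 6.** *Fix $\lambda\in(0,1]$ and $L>0$, and let $\varrho=L\psi^2/13$. For all large $m$, there exists $b\in[1/4,1]$ with the following property. For the data $(x_k,\varrho g_k,\varrho f_k)$, every direction $d_k$ computed with $\beta_k^C$ and $\lambda_k\equiv\lambda$ is a positive multiple of $s_k=x_{k+1}-x_k$.*

*Proof.* We argue by induction, starting from $s_0=-g_0$. If $d_k$ is a positive multiple of $s_k$, then

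$$\varrho^{-1}d_{k+1}=-g_{k+1}+\nu_k\frac{|g_{k+1}|^2}{s_k^Ty_k}s_k, \tag{4.4}$$

where $g_k$ and $y_k$ refer to the unscaled data. By (4.3), $\nu_k$ is the point nearest to (3.11) on the segment joining $p_k$ and $1$. In (3.11), only $\omega_k$ depends on $\varrho$.

For $k=0$, we have $g_1^Tg_0=0$, so that $p_0=\nu_0=1$. Then (4.4) equals $-g_1(1+\mathrm iG/4)=-\mathrm i|g_1|^2/4$, which is a positive multiple of $s_1=-\mathrm i$.

For $k=1$, we have $s_1^Ty_1=4$ and $\eta_1=0$. So, $\nu_1=p_1=-4\cot\psi$, and (4.4) equals $-1+\mathrm i\cot\psi$. This is a positive multiple of $\mathrm ig_3$.

For $k\ge2$, we have $s_k^Ty_k=|\zeta-1|^2|g_k|^2>0$. Together with (4.3), this shows that

$$\frac{|g_{k+1}|^2}{s_k^Ty_k}s_k=\frac{q}{\sin\psi}\,\mathrm ig_{k+1}.$$

In particular, $s_k$ is a positive multiple of $\mathrm ig_{k+1}$, which settles the claim for $d_2$. Also, (4.4) equals $g_{k+1}(-1+\mathrm i\nu_kq/\sin\psi)$. This is a positive multiple of $\mathrm ig_{k+2}$, and hence of $s_{k+1}$, provided that

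$$\nu_k=\frac{\cos\psi}q. \tag{4.5}$$

It remains to choose $b$ so that (4.5) holds. For $k\ge2$, the quantities in (3.11) are independent of $k$ and continuous in $b$. They are

$$p_k=1-\frac{\cos\psi}q\sim\frac{\psi^2}2,\qquad r_k=\frac{1-q^2}{|\zeta-1|^2}\sim b\psi^2,\qquad \omega_k=\frac{(1-\lambda)\varrho}{(1-\lambda)\varrho+\lambda(1+t^2)}\to0.$$

The last limit is the only place where $\lambda>0$ is used. Thus, the right side of (3.11) tends to $1/(2b)$, which is $2$ at $b=1/4$ and $1/2$ at $b=1$, while $\cos\psi/q\to1$. By the intermediate value theorem, for large $m$ some $b$ makes (3.11) equal to $\cos\psi/q=1-p_k$. This number lies in $(p_k,1)$, so the projection leaves it unchanged, and (4.5) holds. $\square$

**Theorem 4.** *Let $\lambda\in(0,1]$ and $L,D>0$. For every sufficiently large $N$, there exist a uniformly convex function $f$ on $\mathbb R^2$ and a point $x_0$, both depending on $N$ and satisfying Assumptions 1, with the following property. The method* (1.1) *with $\beta_k^C$, $\lambda_k\equiv\lambda$, exact line searches and no restarts gives*

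$$f(x_N)-\min f\ge10^{-6}\,\frac{LD^2}{\sqrt N}.$$

*Proof.* Take $m=\lceil2\pi N^{1/4}\rceil$, and choose $\varrho$ and $b$ as in Lemma 6. Consider the triples $(x_j,\varrho g_j,\varrho f_j)$ for $j\in\{0,\dots,N,*\}$. Their gradients are distinct, and $13/25>1/2$. So, by Lemma 5, they satisfy (2.3) strictly for $j\ne l$.

By continuity and Theorem 1, these triples come from a function $f\in\mathcal F_{\mu,L}$ for some small $\mu>0$. Its minimum value is $f(0)=0$, and it has a unique minimizer on each line. By (4.3) and Lemma 6, the method generates $x_0,\dots,x_N$.

We next bound the level set. Every $x\ne0$ makes an angle of at most $\psi/2$ with one of $g_2,\dots,g_{m+1}$, say $g_j$, and $|g_j|\ge q^m\to1$. Hence, for large $N$, convexity gives

$$f(x)\ge\varrho\big(g_j^Tx-\tfrac12|g_j|^2\big)\ge\tfrac12\varrho\,(|x|-1).$$

Since $f(x_0)\le11\varrho$, the level set has diameter at most $46$.

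Finally, $1-q\le\psi^4/2\le1/(2N)$, so that $q^{2N}\ge1/4$. Also, $\psi^2\ge1/(2\sqrt N)$ for large $N$. Therefore,

$$f(x_N)\ge\frac\varrho8\ge\frac{L}{208\sqrt N}\ge10^{-6}\,\frac{L\cdot46^2}{\sqrt N}.$$

This proves the theorem for $D=46$. For general $D$, replace $f(x)$ by $\varsigma^2f(x/\varsigma)$ and $x_0$ by $\varsigma x_0$, where $\varsigma=D/46$. This change preserves $L$ and all the CG parameters, and it multiplies the iterates by $\varsigma$. $\square$

Note that along the spiral, $\beta_k^{HS}/\beta_k^{DY}$ is only of order $\psi^2$. The HS method would almost restart there. The function value term divides this small ratio by the equally small number $r_k$, and so disables the restart.

## 5 Conclusions

We determined the role of the parameter in the hybrid secant equation for convex functions with Lipschitz gradients. The interval $[0,1]$ is exactly the range in which the equation preserves global curvature bounds. On bounded level sets, both methods of [5] have error $O(N^{-1/2})$, under exact line searches or under the strong Wolfe and sufficient descent conditions. For the first method with exact line searches, this order is sharp for every constant $\lambda\in(0,1]$. Thus, Yuan's endpoint $\lambda=0$ is the only constant value in $[0,1]$ with an $O(N^{-1})$ guarantee. Truncating $\eta_k$ at zero gives that guarantee for every $\lambda_k\in[0,1]$, under either of the two settings.

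We have not proved that (3.8) is sharp in the remaining cases. The example reaches its spiral through a negative CG parameter, so it does not apply to $\beta_k^{C+}$. For large $N$, its steps violate the first condition in (1.2) for any fixed $\delta$, so it does not apply under (W). We also have no lower bound for the particular adaptive rule for $\lambda_k$ proposed in [5]. These cases are natural subjects for further study.

## References

[1] N. Andrei. Another hybrid conjugate gradient algorithm for unconstrained optimization. *Numer. Algorithms*, **47**(2):143–156, 2008.

[2] N. Andrei. Accelerated hybrid conjugate gradient algorithm with modified secant condition for unconstrained optimization. *Numer. Algorithms*, **54**(1):23–46, 2010.

[3] S. Babaie-Kafaki. A modified BFGS algorithm based on a hybrid secant equation. *Sci. China Math.*, **54**(9):2019–2036, 2011.

[4] S. Babaie-Kafaki, M. Fatemi and N. Mahdavi-Amiri. Two effective hybrid conjugate gradient algorithms based on modified BFGS updates. *Numer. Algorithms*, **58**(3):315–331, 2011.

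[5] S. Babaie-Kafaki and N. Mahdavi-Amiri. Two modified hybrid conjugate gradient methods based on a hybrid secant equation. *Math. Model. Anal.*, **18**(1):32–52, 2013.

[6] Y.H. Dai and Y. Yuan. A nonlinear conjugate gradient method with a strong global convergence property. *SIAM J. Optim.*, **10**(1):177–182, 1999.

[7] S. Das Gupta, R.M. Freund, X.A. Sun and A. Taylor. Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses. arXiv:2301.01530, 2023.

[8] E. de Klerk, F. Glineur and A.B. Taylor. On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions. *Optim. Lett.*, **11**(7):1185–1199, 2017.

[9] J.C. Gilbert and J. Nocedal. Global convergence properties of conjugate gradient methods for optimization. *SIAM J. Optim.*, **2**(1):21–42, 1992.

[10] B. Goujaud, A. Taylor and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.

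[11] M.R. Hestenes and E. Stiefel. Methods of conjugate gradients for solving linear systems. *J. Res. Nat. Bur. Standards*, **49**(6):409–436, 1952.

[12] S. Karimi and S. Vavasis. Nonlinear conjugate gradient for smooth convex functions. arXiv:2111.11613, 2021.

[13] G. Li, C. Tang and Z. Wei. New conjugacy condition and related new conjugate gradient methods for unconstrained optimization. *J. Comput. Appl. Math.*, **202**(2):523–539, 2007.

[14] M.J.D. Powell. Restart procedures for the conjugate gradient method. *Math. Program.*, **12**:241–254, 1977.

[15] A.B. Taylor, J.M. Hendrickx and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*, **161**:307–345, 2017. arXiv:1502.05666.

[16] Z. Wei, G. Li and L. Qi. New quasi-Newton methods for unconstrained optimization problems. *Appl. Math. Comput.*, **175**(2):1156–1188, 2006.

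[17] Y.X. Yuan. A modified BFGS algorithm for unconstrained optimization. *IMA J. Numer. Anal.*, **11**(3):325–332, 1991.

[18] J. Zhang and C. Xu. Properties and numerical performance of quasi-Newton methods with modified quasi-Newton equations. *J. Comput. Appl. Math.*, **137**(2):269–278, 2001.
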